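\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage[margin=2.8cm]{geometry}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{condition}[theorem]{Condition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand\R{\mathbb{R}}
\newcommand\Z{\mathbb{Z}}
\newcommand\Cb{\mathbb{C}}
\newcommand\Prob{\mathbb{P}}
\newcommand\Exp{\mathbb{E}}
\newcommand\ind{\mathbf{1}}
\newcommand\eps{\varepsilon}
\newcommand\weak{\rightsquigarrow}
\newcommand\dd{\,\mathrm{d}}
\newcommand\D[1]{\ensuremath{(\mathrm{D}_{#1})}}
\newcommand\W[1]{\ensuremath{(\mathrm{W}_{#1})}}
\newcommand\M{\ensuremath{(\mathrm{M})}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\const}{const}
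\allowdisplaybreaks

\begin{document}

\title{The weighted empirical copula process of a Markov chain:\\
a spectral gap bound and counterexamples}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Berghaus, B\"ucher and Volgushev proved a limit theorem for the empirical copula process under weights which, in dimension two, are powers $\omega<1/2$ of the distance to the boundary. Apart from continuity of the second order derivatives of the copula, the bivariate theorem has four hypotheses: exponential mixing, and a growth bound for each of these three derivatives. We determine which of the four are needed when the data are consecutive pairs from a stationary first order Markov chain with a continuous margin. Any two of the derivative bounds imply both exponential mixing and the limit theorem, and the two unmixed bounds yield an explicit lower bound for one minus the maximal correlation. Exponential mixing together with the bound on the density is sufficient as well. For every set of hypotheses containing none of these four pairs, we construct a chain whose unweighted process converges while the weighted supremum diverges for every $\omega>0$. Finally, suppose that the bound on the density is kept and that the other two are relaxed by a monotone factor $\Lambda(t)$ at distance $t$ from the boundary. Then the limit theorem holds for all such chains and all $\omega<1/2$ if and only if $\Lambda(t)=t^{-o(1)}$, and all such chains mix exponentially if and only if $\Lambda$ is bounded.
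\end{abstract}

\section{Introduction}

Limit theorems for rank-based procedures in time series analysis rest on two kinds of assumptions. Mixing conditions control the ordinary empirical process, and smoothness conditions on the copula control the effect of passing to ranks \citep{Seg12,BV13}. The two are usually verified separately.

Both kinds become more demanding when the empirical copula process is divided by a weight that vanishes on the boundary of the unit square, as is required for unbounded score functions or for statistics of Anderson--Darling type. \citet{BBV17}, henceforth BBV, proved weak convergence for the weights
\[
g(u,v)^\omega=\{u\wedge v\wedge(1-u)\wedge(1-v)\}^\omega,\qquad \omega<1/2,
\]
and for their analogues in higher dimensions. They assume exponential alpha-mixing and the growth bounds of \citet{Seg12} on the second order derivatives of the copula. The same assumptions appear in the version for the empirical beta copula by \citet{BS18}. Exponential mixing also underlies the recent result of \citet{DKMW26} on the ordinary weighted empirical process.

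Among the applications discussed by BBV are rank autocorrelations and Markovian copula models \citep{CF06}. In such a model, the copula of two consecutive observations determines the entire serial dependence. The smoothness condition and the mixing condition are then statements about the same function, and one may ask how much of either is needed.

A considerable literature deals with mixing rates of these chains. Geometric ergodicity was established by \citet{CWY09} for the Clayton, Gumbel and Student copulas and by \citet{Bea12} for a class of Archimedean copulas. General criteria are based on a lower bound for the density, on the assumption that the maximal correlation is less than one \citep{Bea10,LP12}, or on a derivative of the density being sufficiently small \citep[Theorem~3]{Lon14}. The bounds used by BBV look too weak for this purpose. Their constant is arbitrary, they do not involve derivatives of the density, and they allow the density to be asymmetric, to vanish on open sets and not to be square integrable.

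We show that they imply exponential mixing nevertheless. For stationary first order chains whose copula has continuous second order derivatives, the mixing assumption may be deleted from the theorem of BBV, and so may any one of the three derivative bounds in addition. If the two unmixed derivatives satisfy their bounds with constant $K\ge1$, then the maximal correlation is at most $1-\exp(-\kappa K^2)$, with $\kappa$ an absolute constant. We are not aware of an earlier result of this kind. Counterexamples then show how far these improvements go. We decide, for each of the sixteen subsets of the four hypotheses, whether it implies the weighted limit theorem. Keeping the bound on the density, we also find exactly how much the other two bounds may be relaxed without losing any exponent $\omega<1/2$.

The lower bound on the gap rests on the following observation. Bounds on the unmixed derivatives force the function $u\mapsto\Prob(U_1\in B\mid U_0=u)$, up to a small error, to have square summable oscillations over dyadic scales, however irregular the set $B$ is. Such a function cannot get from $0$ to $1$ without taking intermediate values on a substantial set. This is a quantitative relative of the fact that integer-valued functions of vanishing mean oscillation are constant; see \citet{BN95} and \citet{BBM15}. The passage from sets to mixing rates follows the Cheeger-type arguments of \citet{LS88} and \citet{RW01}.

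The main results are stated in Section~\ref{sec:main} and the counterexamples are constructed in Section~\ref{sec:ex}. Section~\ref{sec:proofs} contains the proofs, which draw on four lemmas collected in Section~\ref{sec:aux}. Numbered statements of BBV are quoted from the arXiv version.

\section{Weighted empirical copula processes of Markov chains}\label{sec:main}

Let $(U_i)_{i\in\Z}$ be a real-valued stationary first order Markov chain with a continuous marginal distribution. Since only ranks will be used, we may take that distribution to be uniform on $(0,1)$. Let $C$ be the copula of $\bm X_i=(U_{i-1},U_i)$. Every bivariate copula arises in this way and determines the law of the chain. The following condition on the partial derivatives of $C$ is assumed throughout.

\begin{condition}\label{cond}
The derivatives $\dot C_1$ and $\ddot C_{11}$ exist and are continuous on $(0,1)\times[0,1]$. The same holds for $\dot C_2$ and $\ddot C_{22}$ on $[0,1]\times(0,1)$, and for $c=\ddot C_{12}=\ddot C_{21}$ on $(0,1)^2$.
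\end{condition}

In particular, $c(u,\cdot)$ and $c(\cdot,v)$ are probability densities for all $u,v\in(0,1)$, and ties among the $U_i$ have probability zero. We set $\dot C_j=0$ where Condition~\ref{cond} does not define it. Put $w(u)=u\wedge(1-u)$, so that $g(u,v)=w(u)\wedge w(v)$, and let $\alpha^{[\bm X]}(k)$ denote the alpha-mixing coefficients of $(\bm X_i)$. With a constant $K\ge1$, consider the four hypotheses
\begin{align*}
\D{11}\quad&|\ddot C_{11}(u,v)|\le K/w(u),&
\D{12}\quad& c(u,v)\le K/\{w(u)\vee w(v)\},\\
\D{22}\quad&|\ddot C_{22}(u,v)|\le K/w(v),&
\M\quad&\alpha^{[\bm X]}(k)=O(a^k)\text{ for some }a\in(0,1).
\end{align*}
Together with Condition~\ref{cond}, these are precisely the assumptions of Theorem~2.2 in BBV.

Let $G_n$ be the empirical distribution function of $\bm X_1,\dots,\bm X_n$, and let $\hat C_n$ be that of their componentwise ranks divided by $n+1$. Define $\alpha_n=\sqrt n(G_n-C)$, $\hat\Cb_n=\sqrt n(\hat C_n-C)$ and
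\[
\bar\Cb_n(u,v)=\alpha_n(u,v)-\dot C_1(u,v)\alpha_n(u,1)-\dot C_2(u,v)\alpha_n(1,v).
\]
The process $\Cb_C$ is given by the same formula with $\alpha_n$ replaced by a tight centered Gaussian process $\alpha_C$ with covariance $\sum_{i\in\Z}\Cov\{\ind(\bm X_0\le\bm u),\ind(\bm X_i\le\bm v)\}$. For $\omega\ge0$, we say that \W{\omega} holds if $\alpha_C$ exists and if, for every $b\in(0,1)$,
\[
\sup_{[b/n,1-b/n]^2}\frac{|\hat\Cb_n-\bar\Cb_n|}{g^\omega}=o_P(1)
\qquad\text{and}\qquad
\frac{\bar\Cb_n}{g^\omega}\weak\frac{\Cb_C}{g^\omega}\quad\text{in }\ell^\infty([0,1]^2),
\]
where the ratios are zero on the boundary. The conclusion of the theorem of BBV is that \W{\omega} holds for all $\omega\in(0,1/2)$. Note that \W{\omega} implies boundedness in probability of
\[
T_n(\omega)=\sup_{[1/n,1-1/n]^2}|\hat\Cb_n|/g^\omega .
\]

Let $Pf(u)=\int_0^1c(u,v)f(v)\dd v$ be the transition operator, and let $\rho_m$ be the norm of $P^m$ on the centered functions in $L^2(0,1)$. This is the maximal correlation of $U_0$ and $U_m$, and we call $1-\rho_1$ the spectral gap. The letter $\kappa$ denotes positive absolute constants whose value may change from line to line.

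\begin{theorem}[Lower bound for the spectral gap]\label{theo:gap}
Suppose Condition~\ref{cond} is met.
\begin{enumerate}
\item[(i)] Under \D{11} and \D{22}, we have $1-\rho_1\ge\exp(-\kappa K^2)$. If \D{12} holds as well, then $1-\rho_1\ge(2K)^{-\kappa K}$.
\item[(ii)] Under \D{12} and one of \D{11} and \D{22}, we have $\rho_m<1$ for some $m$, and the chain is exponentially beta-mixing.
\end{enumerate}
In particular, any two of the three derivative bounds imply \M.
\end{theorem}

The next theorem lists all the ways in which hypotheses can be deleted from the theorem of BBV in the present setting.

\begin{theorem}[Sufficient and insufficient sets of hypotheses]\label{theo:class}
Let $\mathcal H$ be a subset of $\{\D{11},\D{22},\D{12},\M\}$.
\begin{enumerate}
\item[(i)] If $\mathcal H$ contains two of the derivative bounds, or both \D{12} and \M, then every chain satisfying Condition~\ref{cond} and $\mathcal H$ satisfies \W{\omega} for all $\omega\in(0,1/2)$.
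\item[(ii)] In all other cases there is a chain satisfying Condition~\ref{cond} and $\mathcal H$, with $c$ positive and infinitely differentiable on $(0,1)^2$, such that \W{0} holds but $T_n(\omega)\to\infty$ in probability for every $\omega>0$.
\end{enumerate}
\end{theorem}

Instead of deleting the bounds on the unmixed derivatives, one may relax them. For a non-increasing function $\Lambda:(0,1/2]\to[1,\infty)$, let $\mathcal C_\Lambda$ be the class of copulas which satisfy Condition~\ref{cond} and, for some $K\ge1$, both \D{12} and
\begin{equation}\label{eq:relax}
|\ddot C_{11}(u,v)|\le K\frac{\Lambda(w(u))}{w(u)},\qquad
|\ddot C_{22}(u,v)|\le K\frac{\Lambda(w(v))}{w(v)}.
\end{equation}

\begin{theorem}[Admissible growth of the unmixed derivatives]\label{theo:growth}
Let $\Lambda$ be as above.
\begin{enumerate}
\item[(i)] \M{} holds for every $C\in\mathcal C_\Lambda$ if and only if $\Lambda$ is bounded.
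\item[(ii)] \W{\omega} holds for every $C\in\mathcal C_\Lambda$ and every $\omega\in(0,1/2)$ if and only if $\lim_{t\downarrow0}t^\theta\Lambda(t)=0$ for every $\theta>0$.
\end{enumerate}
\end{theorem}

\begin{remark}
(i) By Theorem~\ref{theo:gap}, the mixing assumption can also be deleted from Theorem~3.3 of BBV on bivariate rank statistics, when it is applied to the pairs $\bm X_i$. This covers the van der Waerden and Wilcoxon autocorrelations at lag one.

(ii) Two quantitative questions are not settled here. We do not know the optimal dependence on $K$ in Theorem~\ref{theo:gap}(i). For $\Lambda(t)=t^{-\gamma}$ with $\gamma\in(0,1)$, Proposition~\ref{prop:trap} below excludes all $\omega>(1-\gamma)/2$, but we do not prove that all smaller exponents are admissible.
\end{remark}

\section{Counterexamples}\label{sec:ex}

The negative statements in Section~\ref{sec:main} come from two constructions. In the first, the chain lingers near the boundary. In the second, it leaves the tail by jumps which make the effect of estimating the margins too large. A third example concerns the order of the chain.

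\subsection{Traps near the boundary}

Let $\Lambda$ be non-increasing and unbounded. For $k\ge1$, set
\[
t_k=4^{-k-1},\qquad I_k=[t_k,2t_k],\qquad \eps_k=k^2t_k\vee\frac1{4\Lambda(2t_k)} .
\]
Then $\eps_k\le1/4$ and $\eps_k\to0$. Choose a smooth function $\phi_k$ with values in $[0,1-\eps_k]$ which is supported in $I_k$, is symmetric about the midpoint of $I_k$, equals $1-\eps_k$ on $[(1+\eps_k)t_k,(2-\eps_k)t_k]$ and satisfies $|\phi_k'|\le2/(\eps_kt_k)$. Put $\phi_0=1-\sum_{k\ge1}\phi_k$ and $m_k=\int_0^1\phi_k$, and define
\begin{equation}\label{eq:trap}
c(u,v)=\sum_{k\ge0}\frac{\phi_k(u)\phi_k(v)}{m_k}.
\end{equation}
This is a copula density built from a partition of unity, as in \citet{PTMG16}. Once the chain has entered the bulk of $I_k$, it stays there for a time of order $1/\eps_k$.

\begin{prop}\label{prop:trap}
The density \eqref{eq:trap} is positive and infinitely differentiable on $(0,1)^2$, and its copula belongs to $\mathcal C_\Lambda$. The chain satisfies \W{0} but not \M. Moreover, $T_n(\omega)\to\infty$ in probability for every $\omega>0$ such that $\limsup_{t\downarrow0}t^{1-2\omega}\Lambda(t)=\infty$.
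\end{prop}

\subsection{Jumps out of the tail}

Let $a:\R\to[0,1]$ be smooth and supported in $[1/2,1]$, with $a(3/4)=1$, and let $\lambda=\int a\le1/2$. For $k\ge2$, set $s_k=4^{-k^2}$, $a_k(u)=a(u/s_k)$ and $b_k(v)=a((v-4^{-k})/s_k)$. Define
\begin{equation}\label{eq:jump}
c(u,v)=1+\frac14\sum_{k\ge2}\frac{\{a_k(u)-\lambda s_k\}\{b_k(v)-\lambda s_k\}}{s_k}.
\end{equation}

\begin{prop}\label{prop:jump}
The function \eqref{eq:jump} is a positive, infinitely differentiable copula density on $(0,1)^2$. Condition~\ref{cond}, \D{11}, \M{} and \W{0} hold, but $T_n(\omega)\to\infty$ in probability for every $\omega>0$.
\end{prop}

\subsection{Chains of order two}

\begin{example}
Let $f_1$ and $f_2$ be smooth probability densities on $\R/\Z$ with disjoint supports. Choose $j\in\{1,2\}$ by a fair coin, and let $(U_i)$ be the stationary random walk on $\R/\Z$ with step density $f_j$. Since the last step reveals $j$, this is a Markov chain of order two. The copula of $(U_0,U_1,U_2)$ has the density $\frac12\sum_jf_j(u_1-u_0)f_j(u_2-u_1)$, which is smooth on the closed cube. All its second order derivatives are therefore bounded, and the trivariate smoothness condition of BBV is met. Given the coin, however, the walk is ergodic, and the empirical copula converges to the copula of the chosen walk. It is thus not even consistent, and the mixing assumption cannot be deleted for chains of order two.
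\end{example}

\section{Proofs}\label{sec:proofs}

We write $|B|$ for the Lebesgue measure of $B$, and $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and the inner product of $L^2$. For a function $f$ on $(0,1)$, $\Var f$ is the variance of $f(U_0)$.

\subsection{Proofs of Theorems~\ref{theo:class} and \ref{theo:growth}}

The positive statements are deduced from three results. The first is a weighted limit theorem in which the second order bounds are replaced by the following: for all $u,v\in(0,1)$ and $e\in\{0,1\}$,
\begin{equation}\label{eq:first}
|\dot C_1(u,v)-e|\le3\Big\{\frac{K|v-e|}{w(u)}\Big\}^{1/2},\qquad
|\dot C_2(u,v)-e|\le3\Big\{\frac{K|u-e|}{w(v)}\Big\}^{1/2}.
\end{equation}
By Lemma~\ref{lem:landau}, this holds under \D{12}, and also under \D{11} and \D{22} together.

\begin{prop}\label{prop:weight}
Suppose that \eqref{eq:first} holds and that $\alpha^{[\bm X]}(k)=O(k^{-p})$ for every $p>0$. Then \W{\omega} holds for all $\omega\in(0,1/2)$.
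\end{prop}

The other two concern the inequality
\begin{equation}\label{eq:iso}
\Prob\{\ind_A(U_0)\ne\ind_B(U_1)\}\ge|B|\,\eta(|B|)\qquad\text{for all Borel sets $A,B$ with }0<|B|\le\tfrac12 .
\end{equation}

\begin{prop}\label{prop:iso}
\emph{(i)} Under \D{11} and \D{22}, inequality \eqref{eq:iso} holds with $\eta(t)=\exp(-\kappa K^2)$.

\emph{(ii)} Under \D{12} and \eqref{eq:relax}, it holds with $\eta(t)=\{2K\Lambda(10^{-5}t/K)\}^{-\kappa K}$.
\end{prop}

\begin{lemma}\label{lem:cheeger}
Suppose that \eqref{eq:iso} holds. If $\eta$ is constant, then $1-\rho_1\ge\eta^2/8$. If $\inf_{0<t\le1/2}t^{-\theta}\eta(t)>0$ for every $\theta>0$, then $\alpha^{[\bm X]}(k)=O(k^{-p})$ for every $p>0$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{theo:class}]
In case (i), \eqref{eq:first} holds, and \M{} is either assumed or follows from Theorem~\ref{theo:gap}. Hence Proposition~\ref{prop:weight} applies. In case (ii), $\mathcal H$ is contained in one of the sets $\{\D{12}\}$, $\{\D{11},\M\}$ and $\{\D{22},\M\}$. The first is covered by Proposition~\ref{prop:trap} with $\Lambda(t)=1/t$, the second by Proposition~\ref{prop:jump}, and the third by the time reversal of the latter chain.
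\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:growth}]
Part (i) follows from Theorem~\ref{theo:gap} and Proposition~\ref{prop:trap}. Sufficiency in (ii) follows from Proposition~\ref{prop:iso}(ii), Lemma~\ref{lem:cheeger} and Proposition~\ref{prop:weight}. If $t^\theta\Lambda(t)\not\to0$ for some $\theta>0$, then $\limsup_{t\downarrow0}t^{1-2\omega}\Lambda(t)=\infty$ whenever $1-2\omega<\theta$, and Proposition~\ref{prop:trap} yields necessity.
\end{proof}

\subsection{Proofs of Proposition~\ref{prop:iso} and Lemma~\ref{lem:cheeger}}

\begin{proof}[Proof of Proposition~\ref{prop:iso}]
In case (i), put $\Lambda\equiv1$. Let $t=|B|$ and
\[
I=[t/8,1-t/8],\qquad r=10^{-5}t/K,\qquad J=[r,1-r],\qquad M=K\Lambda(r)/r .
\]
Then $|\ddot C_{11}|\le M$ on $I\times[0,1]$ and $|\ddot C_{22}|\le M$ on $[0,1]\times J$. Set $p=P\ind_B$ and $f=\ind_{B\cap J}$. For $u\in I$, \eqref{eq:first} gives $P\ind_{J^c}(u)\le6(8Kr/t)^{1/2}\le1/8$, so that
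\begin{equation}\label{eq:trunc}
p-1/8\le Pf\le p\qquad\text{on }I.
\end{equation}
Let $\ell=2|I|$ and fold the circle $\R/\ell\Z$ onto $I$ by $\tau(x)=t/8+|x|$ for $|x|\le\ell/2$. We apply Lemma~\ref{lem:ivt} to $F=(Pf)\circ\tau$ and adopt its notation $h_j$, $F_j$, $\delta_j$ and $S$.

\medskip\noindent
\textit{Bound for $S$.} Fix $j\ge1$ and $x$, and write $h=h_j$. Then $F_j(x+h/2)-F_j(x-h/2)=\int_Jqf$, where
\[
q(v)=\frac1h\int_x^{x+h}\{c(\tau(y),v)-c(\tau(y-h),v)\}\dd y .
\]
This function has the properties
\begin{equation}\label{eq:q}
\int_0^1|q|\le2,\qquad\Big|\int_Dq\Big|\le2Mh\ \text{ for all intervals }D,\qquad|q'|\le\frac{8M}h\ \text{ on }J .
\end{equation}
The first holds because $q$ is a difference of two probability densities. The second follows from $|\dot C_1(\tau(y),v)-\dot C_1(\tau(y-h),v)|\le Mh$. For the third, note that $h\le\ell/2$, so each of the arcs $[x-h,x]$ and $[x,x+h]$ splits into at most two pieces on which $\tau$ is an isometry. Hence $hq(v)$ is a signed sum of at most eight terms of the form $\dot C_2(u,v)$.

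Expand $q$ and $f$ in the Haar system of $L^2(J)$. Let $q_{-1},f_{-1}$ be the projections on the constants. For $k\ge0$, let $q_k,f_k$ be the projections on the span of the functions $\chi_D$, where $D$ runs through the dyadic subintervals of $J$ of length $l=2^{-k}|J|$ and $\chi_D$ equals $\pm1$ on the two halves of $D$. By \eqref{eq:q}, the numbers $q_D=\int q\chi_D$ satisfy $\sum_D|q_D|\le2$ and $|q_D|\le4Mh\wedge(2Ml^2/h)$. Since $h/l=2^{k-j}\ell/|J|$ and $1\le\ell/|J|\le2$,
\[
\|q_k\|^2=\frac1l\sum_Dq_D^2\le8M\Big(\frac hl\wedge\frac lh\Big)\le16M\,2^{-|j-k|}.
\]
The last bound is also valid for $k=-1$, because $\|q_{-1}\|^2\le4Mh/|J|$. It does not depend on $x$, whence
\[
\delta_j\le4\sqrt M\sum_{k\ge-1}2^{-|j-k|/2}\|f_k\| .
\]
As $\sum_k\|f_k\|^2\le t$, Young's convolution inequality gives $S\le\kappa Mt$. Since $Mt=10^5K^2\Lambda(r)$, we obtain $S\le\kappa K^2$ in case (i).

In case (ii), we also have $|q|\le8K/t$ and thus $\|q\|^2\le16K/t$. We use this bound for the levels close to $j$. For any integer $N\ge1$,
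\[
\delta_j\le4\Big(\frac Kt\sum_{|k-j|<N}\|f_k\|^2\Big)^{1/2}+4\sqrt M\sum_{|k-j|\ge N}2^{-|j-k|/2}\|f_k\| ,
\]
and therefore $S\le\kappa(KN+Mt\,2^{-N})$. Taking $N=\lceil\log_2\{2K\Lambda(r)\}\rceil$ yields $S\le\kappa K\log\{2K\Lambda(r)\}$.

\medskip\noindent
\textit{Conclusion.} For every $A$, the left-hand side of \eqref{eq:iso} is at least $\eps=\int_0^1p\wedge(1-p)$. We may assume that $\eps\le t/36$, since otherwise the assertion holds for large $\kappa$. We have $|\{1/8<p<7/8\}|\le8\eps$. Further, $\int p=t$ and $\int|p-\ind(p>1/2)|=\eps$, so $|\{p>1/2\}|$ differs from $t$ by at most $\eps$. Hence both $\{p\ge7/8\}$ and $\{p\le1/8\}$ have measure at least $t-9\eps\ge3t/4$, and their intersections with $I$ have measure at least $t/2$. By \eqref{eq:trunc}, and since $\tau$ covers $I$ twice,
\[
|\{F\ge3/4\}|\ge t,\qquad|\{F\le1/4\}|\ge t,\qquad|\{1/4<F<3/4\}|\le16\eps .
\]
Lemma~\ref{lem:ivt} gives $16\eps\ge te^{-\kappa(1+S)}$, and it remains to insert the bounds for $S$.
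\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cheeger}]
Let $f\in L^2(0,1)$ have median zero, and put $\Phi(t)=t\eta(t)$, $\Phi(0)=0$. For $y>0$, apply \eqref{eq:iso} to $B=\{\pm f>\sqrt y\}$ and $A=\{\pm Pf>\sqrt y\}$, and integrate over $y$. Using $|x_+^2-z_+^2|+|x_-^2-z_-^2|\le|x-z|(|x|+|z|)$, we get
\begin{align}
\sum_\pm\int_0^\infty\Phi(|\{\pm f>\sqrt y\}|)\dd y
&\le\Exp\big[|f(U_1)-Pf(U_0)|\,\{|f(U_1)|+|Pf(U_0)|\}\big]\notag\\
&\le2\|f\|\,(\Var f-\Var Pf)^{1/2}.\label{eq:coarea}
\end{align}
If $\eta$ is constant, the left-hand side equals $\eta\|f\|^2$. Thus $\Var f-\Var Pf\ge(\eta^2/4)\Var f$. This inequality is unaffected by adding a constant to $f$, and so $2(1-\rho_1)\ge1-\rho_1^2\ge\eta^2/4$.

Now let $\Phi(t)\ge\const\times t^{1+\theta}$. For $|f|\le1$, Jensen's inequality shows that the left-hand side of \eqref{eq:coarea} is at least $\const\times\|f\|^{2+2\theta}$. Subtracting a median, we find $\gamma>0$ such that $\Var f-\Var Pf\ge\gamma(\Var f)^{1+2\theta}$ for all $f$ with values in $[0,1]$. For such $f$, as long as they are positive, the numbers $v_k=\Var P^kf$ therefore satisfy $v_{k+1}^{-2\theta}\ge v_k^{-2\theta}+2\theta\gamma$. Hence $v_k\le(2\theta\gamma k)^{-1/(2\theta)}$. By the Markov property,
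\begin{equation}\label{eq:alpha}
\alpha^{[\bm X]}(k+1)\le\sup_{0\le f\le1}(\Var P^kf)^{1/2},
\end{equation}
and $\theta>0$ was arbitrary.
\end{proof}

\subsection{Proof of Theorem~\ref{theo:gap}}

Part (i) follows from Proposition~\ref{prop:iso}, with $\Lambda\equiv1$, and Lemma~\ref{lem:cheeger}. If $\rho_m<1$ for some $m$, then $\rho_k$ decays exponentially by submultiplicativity, and \M{} follows from \eqref{eq:alpha}. It remains to prove (ii). Reversing time if necessary, we may assume \D{11} and \D{12}.

Define the kernel of $P^m$ by $c_1=c$ and $c_{m+1}(u,v)=\int c_m(u,z)c(z,v)\dd z$. By induction, $c_m$ is a probability density in each variable and satisfies \D{12} with the same $K$. Moreover, $\|c_m(u,\cdot)\|$ is non-increasing in $m$. The main step is to show that
\begin{equation}\label{eq:spread}
\lim_{m\to\infty}\limsup_{w(u)\to0}\,w(u)\|c_m(u,\cdot)\|^2=0 .
\end{equation}

\noindent
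\textit{Proof of \eqref{eq:spread}.} Suppose the contrary. Then there are $\gamma>0$ and points $u_n$ with $t_n=w(u_n)\to0$ and $t_n\|c_j(u_n,\cdot)\|^2\ge\gamma$ for all $j\le n$. We magnify the two ends of $(0,1)$ by the factor $1/t_n$. For $0<|x|<1/(2t_n)$, let $\sigma_n(x)=t_nx\bmod1$, so that $w(\sigma_n(x))=t_n|x|$. Along a subsequence, $u_n=\sigma_n(x_0)$ with a fixed $x_0\in\{-1,1\}$. Set $q_n(x,y)=t_nc(\sigma_n(x),\sigma_n(y))$ where this is defined and $q_n=0$ elsewhere. The integral of $q_n$ over either variable is at most one, so the operator $Q_n$ with this kernel is a contraction of $L^2(\R)$. Also,
\[
q_n(x,y)\le H(x,y):=K/(|x|\vee|y|),
\]
and the operator with kernel $H$ is bounded on $L^2(\R)$ by Hardy's inequality.

For $x$ in a compact subset of $\R\setminus\{0\}$, the functions $q_n(x,\cdot)$ are bounded in $L^2(\R)$. For a compact interval $D\subset\R\setminus\{0\}$ and large $n$, \D{11} shows that the derivative of $x\mapsto\int_Dq_n(x,y)\dd y$ is bounded by $2K/|x|$ on that subset. Choose a subsequence along which $q_n(x,\cdot)$ converges weakly in $L^2(\R)$ for each rational $x\ne0$. By the two preceding facts, it then converges weakly for every $x\ne0$, and the limit $q(x,\cdot)$ is weakly continuous in $x$. Hence, for $f\in L^2(\R)$, the function $Qf(x)=\langle q(x,\cdot),f\rangle$ is continuous on $\R\setminus\{0\}$. Dominated convergence, with majorant $H|f|$, gives $Q_nf\to Qf$ in $L^2(\R)$. Consequently $Q$ is a contraction and $Q_n^jf\to Q^jf$ for each $j$. Each $q(x,\cdot)$ is non-negative with integral at most one.

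The operator $Q$ has no fixed point other than zero. Indeed, let $Qf=f$ and $a>0$. Then $(f-a)_+\le Q(f-a)_+$, and equality holds since $Q$ is a contraction. Taking difference quotients in $a$, we see that $\ind(f>a)$ is a fixed point. This indicator thus agrees almost everywhere with a function that is continuous on each half-line. Being square integrable, it vanishes. So $f\le0$, and likewise $f\ge0$.

By the mean ergodic theorem, $m^{-1}\sum_{j=1}^mQ^{j-1}f\to0$ for every $f\in L^2(\R)$. Take $f(y)=1\wedge|y|^{-1}$. For fixed $j$ and $n\ge j$, \D{12} gives
\[
\gamma\le t_n\|c_j(u_n,\cdot)\|^2\le K\int_0^1c_j(u_n,v)\Big\{1\wedge\frac{t_n}{w(v)}\Big\}\dd v=K\langle q_n(x_0,\cdot),Q_n^{j-1}f\rangle .
\]
The right-hand side converges to $K\langle q(x_0,\cdot),Q^{j-1}f\rangle$. Averaging over $j$ yields a contradiction.

\medskip\noindent
\textit{Proof that $\rho_m<1$.} We use a standard quasi-compactness argument. Let $V=w^{-1/4}$. For a probability density $p\in L^2(0,1)$, splitting the integral at $w=r$ with $r=\|p\|^{-2}$ gives
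\[
\int pV\le2\|p\|r^{1/4}+r^{-1/4}=3\|p\|^{1/2}.
\]
As $\|c_m(\cdot,v)\|^2\le K/w(v)$, it follows that $\int c_m(u,v)V(u)\dd u\le3K^{1/4}V(v)$ for all $m$. By \eqref{eq:spread}, we can choose $m$ and $t>0$ such that $P^mV\le V/(12K^{1/4})$ on $E=\{w\le t\}$. Schur's test shows that the operator $\ind_EP^m$ has norm at most $1/2$. The operator $\ind_{E^c}P^m$ has a bounded kernel and is compact. Hence the essential spectrum of $(P^m)^*P^m$ lies in $[0,1/4]$.

If $\rho_m=1$, there is therefore a centered $f\ne0$ with $\|P^mf\|=\|f\|$. Then $\|Pf\|=\|f\|$, that is, $f(U_1)=Pf(U_0)$ almost surely. Choose $a$ such that $B=\{f>a\}$ satisfies $0<|B|<1$. Then $P\ind_B$ takes only the values $0$ and $1$ almost everywhere, and its integral is $|B|$. This is impossible, because $P\ind_B$ is continuous on $(0,1)$ by Scheff\'e's lemma.

Finally, $\|c_{k+1}(u,\cdot)-1\|\le\rho_k\|c(u,\cdot)\|\le\rho_k\{K/w(u)\}^{1/2}$. Integration over $u$ gives exponential beta-mixing. \qed

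\subsection{Proof of Proposition~\ref{prop:weight}}

Fix $\omega<\mu<1/2$ and $b\in(0,1)$. It suffices to show that
\begin{equation}\label{eq:bounded}
\sup_{(0,1)^2}\frac{|\bar\Cb_n|}{g^\mu}=O_P(1),\qquad\sup_{[b/n,1-b/n]^2}\frac{|\hat\Cb_n|}{g^\mu}=O_P(1).
\end{equation}
Indeed, \W{0} holds by Lemma~\ref{lem:unweighted}, which gives both assertions of \W{\omega} on $\{g\ge\delta\}$ for every $\delta>0$. By the portmanteau theorem and \eqref{eq:bounded}, $\sup|\Cb_C|/g^\mu$ is almost surely finite. On $\{g<\delta\}$, all three processes divided by $g^\omega$ are thus at most $\delta^{\mu-\omega}O_P(1)$ on their respective domains, and we may let $\delta\to0$.

Let $Z_n$ be as in Lemma~\ref{lem:incr}. In particular, $|\alpha_n(u,1)|\le Z_nw(u)^\mu$ and $|\alpha_n(1,v)|\le Z_nw(v)^\mu$. By symmetry, we only consider points with $t:=w(v)\le w(u)$. Let $e\in\{0,1\}$ satisfy $|v-e|=t$. As in BBV, we compare the processes with their values on the nearest edge. Since $\alpha_n(u,e)=e\,\alpha_n(u,1)$,
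\[
\bar\Cb_n(u,v)=\{\alpha_n(u,v)-\alpha_n(u,e)\}-\{\dot C_1(u,v)-e\}\alpha_n(u,1)-\dot C_2(u,v)\alpha_n(1,v).
\]
By \eqref{eq:first} and $\{t/w(u)\}^{1/2}w(u)^\mu\le t^\mu$, this is at most $(2+3\sqrt K)Z_nt^\mu$ in absolute value.

For the second part of \eqref{eq:bounded}, let $t\ge b/n$. Let $u'$ be the order statistic of rank $\lfloor(n+1)u\rfloor$ among $U_0,\dots,U_{n-1}$, with $u'=0$ for rank zero. Define $v'$ in the same way from $v$ and $U_1,\dots,U_n$. As there are no ties,
\[
\hat C_n(u,v)=G_n(u',v'),\qquad|G_n(u',1)-u|\le1/n,\qquad|G_n(1,v')-v|\le1/n .
\]
It follows that $|\hat C_n(u,v)-eu|\le t+2/n$, while $|C(u,v)-eu|\le t$. If $\sqrt n\,t^{1-\mu}\le6Z_n$, we conclude that $|\hat\Cb_n(u,v)|\le(2+2/b)\sqrt n\,t\le12(1+1/b)Z_nt^\mu$.

Suppose now that $\sqrt n\,t^{1-\mu}>6Z_n$. Then $n^{-1/2}\le t^\mu$, and $x=|u'-u|$ satisfies
\[
x\le n^{-1/2}|\alpha_n(u',1)|+n^{-1}\le3Z_nn^{-1/2}\{w(u)\vee x\}^\mu\le\{w(u)\vee x\}/2 .
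\]
Hence $|u'-u|\le3Z_nn^{-1/2}w(u)^\mu\le w(u)/2$. Likewise, $|v'-v|\le3Z_nn^{-1/2}t^\mu\le t/2$. Write
\begin{multline*}
\hat\Cb_n(u,v)=\{\alpha_n(u',v')-\alpha_n(u',e)\}+e\sqrt n\{G_n(u',1)-u\}\\
+\sqrt n\{C(u',v')-C(u',v)\}+\sqrt n\int_u^{u'}\{\dot C_1(y,v)-e\}\dd y .
\end{multline*}
The first three terms are bounded by $2Z_nt^\mu$, $t^\mu$ and $3Z_nt^\mu$, respectively. By \eqref{eq:first}, the last one is bounded by $9Z_nw(u)^\mu\{2Kt/w(u)\}^{1/2}\le13\sqrt KZ_nt^\mu$. This proves \eqref{eq:bounded}. \qed

\subsection{Proofs of Propositions~\ref{prop:trap} and \ref{prop:jump}}

\begin{proof}[Proof of Proposition~\ref{prop:trap}]
We have $\phi_0>0$, $m_0\ge11/12$ and $t_k/4\le(1-3\eps_k)t_k\le m_k\le t_k$ for $k\ge1$. The sum in \eqref{eq:trap} is locally finite, so $c$ is positive and smooth. It is at most $2+4/t_k$ on $I_k^2$ and at most $2$ outside these squares, which gives \D{12}. Let $H_k$ be the distribution function with density $\phi_k/m_k$. Then $\dot C_1(u,v)=\sum_k\phi_k(u)H_k(v)$. Thus $\ddot C_{11}$ vanishes unless $u\in I_k$ for some $k$, in which case
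\[
|\ddot C_{11}(u,v)|=|\phi_k'(u)|\,|H_k(v)-H_0(v)|\le\frac2{\eps_kt_k}\le\frac{16\Lambda(u)}u .
\]
Since $C$ is symmetric, Condition~\ref{cond} holds and $C\in\mathcal C_\Lambda$.

\medskip\noindent
\textit{Failure of \M.} The operator $P$ is self-adjoint and positive semidefinite. For $h_k=\ind_{I_k}-t_k$, we have $\|h_k\|^2\ge15t_k/16$ and
\begin{equation}\label{eq:leak}
\langle h_k,h_k-Ph_k\rangle=\Prob(U_0\in I_k,U_1\notin I_k)\le\int_{I_k}\phi_0\le3\eps_kt_k .
\end{equation}
Jensen's inequality for the spectral measure of $h_k$ gives $\alpha^{[\bm X]}(n+1)\ge\langle h_k,P^nh_k\rangle\ge\|h_k\|^2(1-4\eps_k)^n$ for all $k$ and $n$. As $\eps_k\to0$, \M{} fails.

\medskip\noindent
\textit{Validity of \W{0}.} Generate $U_i$ in two steps: draw a label $\xi_i=k$ with probability $\phi_k(U_{i-1})$, and then draw $U_i$ from $H_k$. The labels form a stationary Markov chain with weights $m_k$. From a state $k\ge1$, it moves to $0$ with probability at least $\eps_k$ and stays at $k$ otherwise. Its mean hitting time of $0$ under stationarity is therefore at most $\Sigma=\sum_{k\ge1}m_k/\eps_k\le\sum_k k^{-2}$. If started at $0$, it is in state $k$ at any fixed time with probability at most $m_k/m_0$.

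Run two independent stationary copies. Wait until the first is at $0$, and then until the second is at $0$. This takes mean time at most $2\Sigma$. The second waiting time is independent of the motion of the first copy. When it ends, the first copy is therefore away from $0$ with probability at most $1/11$, and the mean time it still needs to reach $0$ is at most $\Sigma/m_0$. Repeating the last step with the roles exchanged, we see that the first time $T$ at which both are at $0$ satisfies $\Exp T\le2\Sigma+\sum_{j\ge0}11^{-j}\Sigma/m_0<\infty$. By the coupling inequality, the beta-mixing coefficient of $(U_i)$ at lag $n+1$ is at most $\Prob(T>n)$. These coefficients are summable, and Lemma~\ref{lem:unweighted} applies.

\medskip\noindent
\textit{Divergence of $T_n(\omega)$.} Let $x_k=3t_k/2$ and $d_k=\dot C_1(x_k,x_k)=(1-\eps_k)/2+\eps_kH_0(x_k)$, so that $d_k\to1/2$. Then $\bar\Cb_n(x_k,x_k)=n^{-1/2}\sum_{i=1}^n\{\psi(\bm X_i)-\Exp\psi(\bm X_1)\}$, where
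\[
\psi(y,z)=\ind(y\le x_k,z\le x_k)-d_k\{\ind(y\le x_k)+\ind(z\le x_k)\}.
\]
We have $|\psi|\le1$ and $\Exp|\psi(\bm X_1)|\le3t_k$. Given $U_0\in I_k$, the density of $\bm X_1$ is at least $\phi_k(y)\phi_k(z)/t_k^2$, so its total variation distance from the uniform law on $I_k^2$ tends to zero. Hence $\Exp\{\psi(\bm X_1)\mid U_0\in I_k\}\to-1/4$. The function $f(y)=\Exp\{\psi(\bm X_1)\mid U_0=y\}-\Exp\psi(\bm X_1)$ thus satisfies $\langle f,h_k\rangle/t_k\to-1/4$. By the spectral theorem, the Cauchy--Schwarz inequality and \eqref{eq:leak}, the limiting variance of $n^{-1/2}\sum_{i=1}^nf(U_{i-1})$ is at least
\[
\sum_{j\ge0}\langle f,P^jf\rangle\ge\frac{\langle f,h_k\rangle^2}{\langle h_k,h_k-Ph_k\rangle}\ge\{1+o(1)\}\frac{t_k}{48\eps_k},\qquad k\to\infty.
\]
This normalized sum differs from $\bar\Cb_n(x_k,x_k)$ by a normalized sum of martingale differences, whose variance is at most $3t_k=o(t_k/\eps_k)$. For large $k$, therefore,
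\[
\Var\Cb_C(x_k,x_k)\ge\frac{t_k}{50\eps_k}=\frac{k^{-2}\wedge4t_k\Lambda(2t_k)}{50}.
\]
If $\limsup_{t\downarrow0}t^{1-2\omega}\Lambda(t)=\infty$, then $t_k^{1-2\omega}\Lambda(2t_k)$ is unbounded by monotonicity of $\Lambda$. Since $k^{-2}t_k^{-2\omega}\to\infty$ and $g(x_k,x_k)=3t_k/2$, Lemma~\ref{lem:unweighted} completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:jump}]
The supports of the $a_k$ are disjoint and accumulate only at $0$, and the same is true of the $b_k$. Expanding the products in \eqref{eq:jump} shows that $c$ is smooth on $(0,1)^2$ and that
\begin{equation}\label{eq:lower}
c(u,v)\ge\frac34+\frac14\sum_{k\ge2}\frac{a_k(u)b_k(v)}{s_k}.
\end{equation}
Each summand in \eqref{eq:jump} integrates to zero in either variable, so $c$ is a copula density. We have
\[
\dot C_1(u,v)=v+\frac14\sum_{k\ge2}\{a_k(u)-\lambda s_k\}B_k(v),\qquad B_k(v)=\frac1{s_k}\int_0^v(b_k-\lambda s_k),
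\]
with $|B_k|\le\lambda$, and there is an analogous formula for $\dot C_2$. These formulas give Condition~\ref{cond} and $|\ddot C_{11}(u,v)|\le\sup|a'|/u$. By \eqref{eq:lower}, $C$ is a mixture in which the independence copula has weight $3/4$. Hence $\rho_1\le1/4$, which implies \M{} and, by Lemma~\ref{lem:unweighted}, \W{0}.

Let $y_k=4^{-k}+3s_k/4$ and $\bm u_k=(s_k,y_k)$. By \eqref{eq:lower}, $\dot C_2(\bm u_k)=\int_0^{s_k}c(u,y_k)\dd u\ge\lambda/4$. Bounding the covariances by means of $\rho_j\le4^{-j}$, we obtain
\[
\Var\alpha_C(1,y_k)\ge y_k(1-y_k)/3,\qquad\Var\{\alpha_C(\bm u_k)-\dot C_1(\bm u_k)\alpha_C(s_k,1)\}\le4s_k .
\]
Thus $\Var\Cb_C(\bm u_k)\ge\const\times4^{-k}$ for large $k$, whereas $g(\bm u_k)=4^{-k^2}$. The assertion follows from Lemma~\ref{lem:unweighted}.
\end{proof}

\section{Auxiliary results}\label{sec:aux}

\begin{lemma}[An intermediate value inequality]\label{lem:ivt}
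Let $F:\R/\ell\Z\to[0,1]$ be measurable. For $j\ge0$, let $h_j=2^{-j}\ell$ and let $F_j(x)$ be the average of $F$ over $[x-h_j/2,x+h_j/2]$. Put
\[
\delta_j=\sup_x|F_j(x+h_j/2)-F_j(x-h_j/2)|,\qquad S=\sum_{j\ge1}\delta_j^2 .
\]
If $S<\infty$, then
\[
|\{1/4<F<3/4\}|\ge e^{-\kappa(1+S)}\min\big(|\{F\le1/4\}|,|\{F\ge3/4\}|\big).
\]
\end{lemma}

\begin{proof}
Write $F_j^\pm(x)=F_j(x\pm h_j/2)$. The function $F_0$ is constant, $F_j$ is Lipschitz with constant $1/h_j$, $F_{j-1}=(F_j^++F_j^-)/2$, and $F_j\to F$ almost everywhere. For $y\in[0,1]$, let $\varphi(y)$ be the positive part of $\cos\{2\pi(y-1/2)\}$. Set $m_j=\int\varphi(F_j)$, so that
\[
m_j\to m:=\int\varphi(F)\le|\{1/4<F<3/4\}| .
\]

Let $N_j$ be the set of $x$ for which the segment between $F_j^-(x)$ and $F_j^+(x)$ meets $[3/8,5/8]$. For $x\in N_j$, there is a point within distance $h_j/2$ of $x$ at which $F_j\in[3/8,5/8]$. Within distance $h_j/24$ of that point, we have $|F_j-1/2|\le1/6$ and thus $\varphi(F_j)\ge1/2$. Hence $\int_{x-h_j}^{x+h_j}\varphi(F_j)\ge h_j/24$. Integrating over $x\in N_j$ gives
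\begin{equation}\label{eq:N}
|N_j|\le48m_j .
\end{equation}

We compare $m_j$ with $m_{j-1}$ in two ways. Outside $N_j$, the values $F_j^\pm$ lie on the same side of $1/2$, where $\varphi$ is monotone, so $\varphi(F_{j-1})\le\varphi(F_j^+)+\varphi(F_j^-)$. With \eqref{eq:N}, this yields $m_{j-1}\le50m_j$. On the other hand, the addition formula for the cosine gives
\[
\{\varphi(F_j^+)+\varphi(F_j^-)\}/2\ge\varphi(F_{j-1})\cos(\pi\delta_j),
\]
and so $m_j\ge m_{j-1}\cos(\pi\delta_j)$. Use the first comparison if $\delta_j>1/4$ and the second one otherwise. In both cases, $m_j\ge e^{-64\delta_j^2}m_{j-1}$. Consequently $m_j\le e^{64S}m$ for all $j$.

Let $\Psi$ be a convex function with $\Psi'(y)=|[0,y]\cap[3/8,5/8]|$. The difference $\{\Psi(F_j^+)+\Psi(F_j^-)\}/2-\Psi(F_{j-1})$ is at most $\delta_j^2/8$ and vanishes outside $N_j$. Integrating, summing over $j$ and using $\int(F-F_0)=0$, we obtain
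\[
\int\{\Psi(F)-\Psi(F_0)-\Psi'(F_0)(F-F_0)\}\le\sum_{j\ge1}6\delta_j^2m_j\le6Se^{64S}m .
\]
The integrand is non-negative. It is at least $1/64$ on $\{F\ge3/4\}$ if $F_0\le1/2$, and at least $1/64$ on $\{F\le1/4\}$ if $F_0\ge1/2$. This proves the lemma.
\end{proof}

\begin{lemma}\label{lem:landau}
The first inequality in \eqref{eq:first} holds under \D{11} and also under \D{12}. The second one holds under \D{22} and also under \D{12}.
\end{lemma}

\begin{proof}
By symmetry, we only consider the first inequality. Let $y=|v-e|$. As $\dot C_1\in[0,1]$, we may assume $Ky\le w(u)$. Under \D{12}, integrating $c(u,\cdot)$ between $v$ and $e$ gives the bound $Ky/w(u)$, which suffices. Under \D{11}, we use Landau's interpolation argument. The function $f(x)=|C(x,v)-ex|$ takes values in $[0,y]$ and has derivative $|\dot C_1(x,v)-e|$. For $h=\{yw(u)/K\}^{1/2}/2\le w(u)/2$, Taylor's formula yields $y\ge f(u+h)-f(u)\ge hf'(u)-h^2K/w(u)$. Hence $f'(u)\le\frac52\{Ky/w(u)\}^{1/2}$.
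\end{proof}

\begin{lemma}\label{lem:unweighted}
Suppose that $\alpha^{[\bm X]}(k)=O(k^{-p})$ for some $p>1$, or that the beta-mixing coefficients are summable. Then \W{0} holds and $\Var\bar\Cb_n(\bm u)\to\Var\Cb_C(\bm u)$ for each $\bm u$. If, in addition, $\Var\Cb_C(\bm u)/g(\bm u)^{2\omega}$ is unbounded on $(0,1)^2$, then $T_n(\omega)\to\infty$ in probability.
\end{lemma}

\begin{proof}
In the first case, $\alpha_n\weak\alpha_C$ in $\ell^\infty([0,1]^2)$ by Theorem~7.3 of \citet{Rio00}. In the second case, this follows from the theorem of \citet{Rio98} that bounded, suitably measurable Vapnik--Chervonenkis classes are Donsker for stationary sequences with summable beta-mixing coefficients; see also \citet[Chapter~8]{Rio00}. In both cases the covariance series converges absolutely and uniformly. So the variances converge, the covariance function is continuous, and the tight Gaussian process $\alpha_C$ has continuous paths.

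By Theorem~2.4 of \citet{BV13}, continuity of the first order derivatives in Condition~\ref{cond} makes the copula map $G\mapsto G(G_1^-,G_2^-)$ Hadamard differentiable at $C$, tangentially to the continuous functions which vanish on the lower boundary and at $(1,1)$. Its derivative is the bounded linear map taking $\alpha_n$ to $\bar\Cb_n$. In the absence of ties, $\hat C_n$ differs from the image of $G_n$ by at most $2/n$. The functional delta method gives \W{0}.

Finally, $T_n(\omega)\ge|\hat\Cb_n(\bm u)|/g(\bm u)^\omega$ for fixed $\bm u\in(0,1)^2$ and large $n$. Hence $\limsup_n\Prob\{T_n(\omega)\le x\}\le\Prob\{|\Cb_C(\bm u)|\le xg(\bm u)^\omega\}$, and the infimum of the right-hand side over $\bm u$ is zero.
\end{proof}

\begin{lemma}\label{lem:incr}
Suppose that $\alpha^{[\bm X]}(k)=O(k^{-p})$ for every $p>0$, and let $\mu\in(0,1/2)$. Then there are random variables $Z_n\ge1$ with $Z_n=O_P(1)$ such that, for all $u,v\in[0,1]$ and $e\in\{0,1\}$,
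\[
|\alpha_n(u,v)-\alpha_n(u,e)|\le Z_n|v-e|^\mu,\qquad|\alpha_n(u,v)-\alpha_n(e,v)|\le Z_n|u-e|^\mu .
\]
\end{lemma}

\begin{proof}
We use Lemma~3.1 of \citet{AP94}. It states that, if $q$ is even, $\gamma>0$, and the centered variables $\zeta_i$ satisfy $|\zeta_i|\le1$ and $\Exp\zeta_i^2\le\tau^{2+\gamma}$ and have mixing coefficients with $\sum_kk^{q-2}\alpha(k)^{\gamma/(q+\gamma)}<\infty$, then
\[
\Exp\Big|\sum_{i=1}^n\zeta_i\Big|^q\le\const\times\{n\tau^2+\dots+(n\tau^2)^{q/2}\},
\]
with a constant depending only on $q$, $\gamma$ and the mixing rate. Choose $q$ and $\gamma$ such that $\nu=1/(2+\gamma)$ exceeds $\mu+2/q$.

For $0\le j\le j_n=\lfloor\log_2n\rfloor$, let $\Delta_j$ be the largest absolute increment of $\alpha_n$ between horizontal or vertical neighbours in the grid of mesh $2^{-j}$. There are at most $4^{j+1}$ such pairs. The moment bound with $\tau=2^{-j\nu}\ge n^{-1/2}$ gives $\Exp\Delta_j\le\const\times2^{2j/q-j\nu}$. Hence $R_n=\sum_{j\le j_n}2^{j\mu}\Delta_j=O_P(1)$.

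By symmetry, we only prove the first inequality. Let $2^{-j-1}<|v-e|\le2^{-j}$, and suppose first that $j\le j_n$. By monotonicity of $G_n$ and Lipschitz continuity of $C$, rounding a point down to the grid of level $j_n$ changes $\alpha_n$ by at most $2\Delta_{j_n}+4n^{-1/2}$. Rounding down from level $i$ to level $i-1$ changes it by at most $2\Delta_i$. At level $j$, the rounded versions of $(u,v)$ and $(u,e)$ are equal or neighbours. Therefore $|\alpha_n(u,v)-\alpha_n(u,e)|\le2^{-j\mu}(9R_n+8)$.

If $j>j_n$, the increment is at most $Y_j=n^{-1/2}\sum_{i=1}^n\{\ind(|U_i-e|\le2^{-j})+2^{-j}\}$. Since $\Exp\sum_{j>j_n}2^{j\mu}Y_j=O(n^{\mu-1/2})$, the proof is complete.
\end{proof}

\end{document}
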